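# Tight Polynomial-Time Mistake Bounds for Noiseless Biclustered Matrices under Noisy Parity Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study online binary matrix completion when the labels agree exactly with an $m\times n$ matrix that has $k$ unknown row clusters and $l$ unknown column clusters. The log-determinant algorithm of Liu, Moridomi, Hatano and Takimoto makes $O((m+n)\min\{k,l\})$ mistakes. With exponential time, the cost per row and column is only logarithmic in $k$ and $l$. We prove that if noisy XOR is hard below its conjectured threshold, then no polynomial-time algorithm improves the log-determinant bound by more than an absolute constant factor. This holds for fixed $k,l\ge32$ and large matrices of any bounded aspect ratio. Under this hypothesis, it closes a gap that goes back to the work of Goldman, Rivest and Schapire on binary relations. Next, for every fixed integer $s\ge1$, we give a polynomial-time algorithm that unconditionally makes $O(smk^{1/s}+s^4k^2n^s)$ mistakes. Under a stronger parity hypothesis, the order $mk^{1/s}$ is optimal for large fixed $k=l$ when $n^{s+\epsilon}\le m\le n^{s+1-\epsilon}$. The first lower bound also extends to the batch setting.

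**Keywords:** online binary matrix completion; biclustered matrix; mistake bound; log-determinant; computational lower bound

**MSC:** 68W27; 68Q32; 68Q17

## 1. Introduction

In online binary matrix completion (OBMC), an algorithm predicts the entries of an $m\times n$ sign matrix one at a time. On round $t$ it receives a position $(i_t,j_t)$, predicts a sign, and is told the label $y_t$. If rows are users and columns are items, a basic assumption is that the matrix is $(k,l)$-*biclustered*: it has at most $k$ distinct rows and at most $l$ distinct columns. We ask how many mistakes an efficient algorithm must make when this assumption holds exactly.

Goldman, Rivest and Schapire [1] studied matrices with $k$ distinct rows as a model of binary relations. The halving algorithm [2] makes at most $kn+m\log_2k$ mistakes on them, but takes exponential time. For an adversarial order of the entries, their efficient algorithm makes $O(kn+m\sqrt{kn})$ mistakes. Goldman and Warmuth [3] reduced this to $O(kn+m\sqrt{n\log k})$.

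Herbster et al. [4,5] brought margin bounds and side information to the problem. Liu et al. [6] then removed a logarithmic factor through online semi-definite programming (OSDP) with a generalized log-determinant regularizer, building on [7–9]. When the side information reveals the clusters, their bound is $O(kl)$, which is optimal. When the clusters are unknown, it is

$$O\big((m+n)\min\{k,l\}\big). \tag{1}$$

For the same matrices, halving makes at most $kl+m\log_2k+n\log_2l$ mistakes. Thus the cost of a row in (1) is exponentially larger than information requires.

To our knowledge, it was not known whether this gap is necessary. Finding a completion of low rank is NP-hard [10], but an online algorithm does not have to find one. Awasthi et al. [11] proved conditional regret lower bounds for the broader problem of online local learning. Luo and Gao [12] proved low-degree lower bounds for noisy biclustering. Neither result covers labels that agree exactly with a biclustered matrix. The distinction matters, since hardness can vanish with the noise, as it does for parities.

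Our contributions are as follows. The numbers of clusters are fixed in all the lower bounds, and the matrix is large.

1. Assuming that noisy XOR is hard (Hypothesis 1), we show that (1) is optimal for polynomial-time algorithms up to an absolute constant, for $k,l\ge32$ and any bounded aspect ratio. The hard matrices have rank at most $r$ over $\mathbb F_2$. They force $\Omega(2^r(m+n))$ mistakes, although halving makes at most $r(m+n)$.
2. We improve (1) unconditionally when the rows greatly outnumber the columns. Applying the algorithm of [6] to higher moments gives $O(smk^{1/s}+s^4k^2n^s)$ mistakes in polynomial time for each fixed $s$. Under the stronger Hypothesis 2, the order $mk^{1/s}$ is optimal for large $k=l$ and $n^{s+\epsilon}\le m\le n^{s+1-\epsilon}$. The best exponent of $k$ therefore drops in steps as $m$ passes $n^2,n^3,\dots$.
3. In the regime of item 1 and under the same hypothesis, the best polynomial-time batch error from $T$ noiseless examples is $\Theta((m+n)\min\{k,l\}/T)$. Here $T$ is polynomially bounded and at least $\max\{m,n\}\min\{k,l\}$.

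Several ingredients are borrowed. Turning a learner into a test for random labels follows [11,13]. The rows in our first reduction encode the Hadamard predicate of Samorodnitsky and Trevisan [14]. Hiding sparse errors in a low-rank correction is in the spirit of Jain, Lin and Sahai [15]. Our algorithm is an online counterpart of refutation by separating polynomials [16], and its polynomial comes from the classical size bound for distributions with limited independence [17]. Similar trade-offs between moments and powers of $k$ occur in clustering mixtures [18,19].

Section 2 states the problem and the hypotheses, and explains why the obvious reduction fails. Section 3 proves the main theorem. Section 4 treats matrices with many rows, and Section 5 treats the batch setting. Appendix A contains three standard lemmata.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$. The identity matrix is $\boldsymbol E$, the Frobenius inner product is $\boldsymbol X\bullet\boldsymbol Y$, and $\|\mathrm{vec}(\boldsymbol X)\|_p$ is the entrywise $p$-norm. We identify a bit $b\in\mathbb F_2$ with the sign $(-1)^b$.

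### 2.1. Biclustered Matrices and the Generalized OSDP Problem

We use three classes of $m\times n$ sign matrices.

- $\mathbb B_k^{m\times n}$ consists of those with at most $k$ distinct rows.
- $\mathbb B_{k,l}^{m\times n}$ consists of those that also have at most $l$ distinct columns.
- $\mathbb H_r^{m\times n}$ consists of those with entries $\langle P_i,Q_j\rangle$ for some $P_i,Q_j\in\mathbb F_2^r$.

Note that $\mathbb H_r^{m\times n}\subseteq\mathbb B_{2^r,2^r}^{m\times n}$.

A sequence of examples $((i_t,j_t),y_t)_{t\le T}$ is *realizable* in a class $\mathcal C$ if some $\boldsymbol U\in\mathcal C$ satisfies $\boldsymbol U_{i_t,j_t}=y_t$ for all $t$. Let $M(\mathcal A,\mathcal C)$ be the supremum, over such sequences, of the expected number of mistakes of an algorithm $\mathcal A$. The sequence is fixed in advance.

An algorithm is *efficient* if it runs in time polynomial in $m,n,T$. It may be randomized and may predict in any way. The polynomial may depend on fixed parameters such as $k$ and $l$. By imposing a time limit, we may assume that it also runs in polynomial time on non-realizable sequences.

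We use two results of Liu et al.

**Theorem 1** ([6], Theorem 2 with $\beta=\epsilon=1$). *There is an absolute constant $c_0$ with the following property. Let $\boldsymbol\Gamma$ be positive definite with $\|\mathrm{vec}(\boldsymbol\Gamma^{-2})\|_\infty\le1$, and let*

$$\mathcal K=\{\boldsymbol W\succeq0:\ \mathrm{Tr}(\boldsymbol\Gamma\boldsymbol W\boldsymbol\Gamma)\le\tau,\ \|\mathrm{vec}(\boldsymbol W)\|_\infty\le1\}.$$

*For $\eta>0$ and symmetric matrices $\boldsymbol L_t$ with $\|\mathrm{vec}(\boldsymbol L_t)\|_1\le g$, define*

$$\boldsymbol W_t=\arg\min_{\boldsymbol W\in\mathcal K}\Big(-\ln\det(\boldsymbol\Gamma\boldsymbol W\boldsymbol\Gamma+\boldsymbol E)+\eta\sum_{t'<t}\boldsymbol W\bullet\boldsymbol L_{t'}\Big). \tag{2}$$

*Then, for every $T$ and every $\boldsymbol W^*\in\mathcal K$,*

$$\sum_{t\le T}(\boldsymbol W_t-\boldsymbol W^*)\bullet\boldsymbol L_t\le c_0(\eta g^2T+\tau/\eta).$$

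**Theorem 2** ([6], Theorem 4 without side information). *There are efficient algorithms that make $O((m+n)k)$ mistakes on $\mathbb B_k^{m\times n}$ and $O((m+n)\min\{k,l\})$ mistakes on $\mathbb B_{k,l}^{m\times n}$.*

The bound in [6] is $O((m+n)/\gamma^2)$ at margin $\gamma$. To obtain margin $1/\sqrt k$, represent each row by the indicator vector of its cluster, and each column by its $k$ values divided by $\sqrt k$.

### 2.2. Hardness Hypotheses

Two sequences of distributions indexed by $N$ are *indistinguishable* if, for every randomized polynomial-time test, the difference between the two acceptance probabilities tends to zero as $N\to\infty$.

In both hypotheses, samples are independent given a uniform secret $x\in\mathbb F_2^N$. The *planted* distribution is the one described. In the *null* distribution, every label is replaced by independent uniform bits.

**Hypothesis 1** (Noisy XOR). *Fix an integer $h\ge2$, $\nu\in(0,1/2)$ and $\epsilon\in(0,1)$. A sample consists of a uniform $v\in[N]^{2h}$ and the label $x_{v_1}+\dots+x_{v_{2h}}+e$, where $e=1$ with probability $\nu$ and $e=0$ otherwise. With $\lfloor N^{h-\epsilon}\rfloor$ samples, the planted and null distributions are indistinguishable.*

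This is the usual conjecture on noisy XOR, also called sparse learning parity with noise. Assumptions of this kind go back to Feige [20] and Alekhnovich [21].

A linear code $C\subseteq\mathbb F_2^d$ is *$q$-wise uniform* if any $q$ coordinates of a uniform codeword are independent uniform bits.

**Hypothesis 2** (Noisy code constraints). *For every integer $s\ge1$ and $\epsilon\in(0,1)$, there is $\gamma>0$ such that the following holds for every fixed $(2s+1)$-wise uniform linear code $C\subseteq\mathbb F_2^d$ with $d\ge2s+2$. A sample consists of a uniform $v\in[N]^d$ and a label in $\mathbb F_2^d$. With probability $N^{-\gamma}$ the label is uniform. Otherwise it is $(x_{v_1},\dots,x_{v_d})+c$ for a uniform $c\in C$. With $\lfloor N^{s+1-\epsilon}\rfloor$ samples, the planted and null distributions are indistinguishable.*

At these sample sizes, lower bounds are known for statistical algorithms [22] and for sum-of-squares refutation [23]. Hypothesis 2 combines the corresponding conjecture for planted constraint satisfaction with inverse-polynomial noise, as used for XOR in cryptography [24]. It is stronger and less studied than Hypothesis 1, and we use it only in Section 4.3.

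### 2.3. A Naive Reduction

Call the first $h$ indices of an XOR sample its *head* and the last $h$ its *tail*. For $\xi\in[N]^h$, put $x(\xi)=x_{\xi_1}+\dots+x_{\xi_h}$.

**Example 1.** Use heads $\xi$ as rows and tails $\zeta$ as columns. Each sample is then a noisy entry of the $(2,2)$-biclustered matrix $x(\xi)+x(\zeta)$. This gives no lower bound, for two reasons. First, a typical row that occurs contains just one sample, so an algorithm can afford to err on every sample. Second, the sequence is not realizable. We cannot simply set $\nu=0$, because Gaussian elimination then solves the XOR problem.

## 3. Lower Bound for Noiseless Biclustered Matrices

**Theorem 3** (Main Theorem). *Assume Hypothesis 1. Fix integers $r\ge5$ and $\lambda\ge1$, and an efficient algorithm $\mathcal A$. For all sufficiently large $m$, and all $n$ with $n\le m\le\lambda n$,*

$$M(\mathcal A,\mathbb H_r^{m\times n})\ \ge\ \frac{2^rm}{32}.$$

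Taking $r=\lfloor\log_2\min\{k,l\}\rfloor$ gives the following.

**Corollary 1.** *Assume Hypothesis 1. Fix $k,l\ge32$, $\lambda\ge1$ and an efficient algorithm $\mathcal A$. For all sufficiently large $m$ and all $n$ with $n\le m\le\lambda n$,*

$$M(\mathcal A,\mathbb B_{k,l}^{m\times n})\ge\frac{m\min\{k,l\}}{64},\qquad M(\mathcal A,\mathbb B_k^{m\times n})\ge\frac{mk}{64}.$$

Both bounds match Theorem 2. For $\mathbb B_{k,l}^{m\times n}$, the case $m<n$ follows by transposition. Since $\lambda$ is arbitrary, the hypothesis also excludes every bound of the form $f(k)\,n+o(k)\,m$ in the model of [1], whatever the function $f$.

The theorem rests on an unconditional reduction. Given $r$ and $\lambda$, define the constants

$$w=r-3,\quad d=2^w-1,\quad h=2^{w-1},\quad \Delta=160\lambda d^2,$$

$$\delta=\frac1{2d},\quad \epsilon=\frac{\delta}{2\Delta},\quad \nu=\frac1{8\lambda d^3},$$

and the sizes

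$$n_0=\lfloor N^{h-\delta}\rfloor,\qquad m_0=m_0(N)=\lambda dn_0,\qquad T_0=dm_0.$$

**Proposition 1** (Main proposition). *There is a randomized polynomial-time map from XOR instances with parameters $h,\nu,\epsilon$ that either fails or returns $T_0$ examples at distinct positions of an $m_0\times(m_0/\lambda)$ matrix. It has the following properties.*

1. *Under the null distribution, given success and the positions, the labels are independent and uniform.*
2. *Under the planted distribution, for large $N$, with probability at least $0.8$ the map succeeds and its output is realizable in $\mathbb H_r^{m_0\times(m_0/\lambda)}$.*

The reduction repairs the two defects of Example 1 in turn. As columns, it keeps the rare tails that occur $\Delta$ times. As a row, it uses $d$ different heads whose parities are determined by only $w=\log_2(d+1)$ bits. Finally, it uses the fact that the rows touched by noise usually span a forest. Any labelling of a forest has rank at most two over $\mathbb F_2$, so these rows fit into two additional clusters.

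### Proof for Main Proposition and Theorem

Let $F=\mathbb F_2^w\setminus\{0\}$, so that $|F|=d$. For $\alpha\in F$, put

$$H_\alpha=\{u\in F:\langle\alpha,u\rangle=1\}.$$

These are distinct sets of size $h$. For $v\in[N]^F$, let $v|_\alpha\in[N]^h$ be the restriction of $v$ to $H_\alpha$, listed in a fixed order. With $a(v)=\sum_{u\in F}x_{v_u}u\in\mathbb F_2^w$, we have

$$x(v|_\alpha)=\sum_{u\in F}x_{v_u}\langle\alpha,u\rangle=\langle a(v),\alpha\rangle. \tag{3}$$

The map has three steps.

1. **Columns.** Split the samples into $d$ equal groups indexed by $\alpha\in F$, discarding the remainder. In each group, choose $n_0$ tails that occur at least $\Delta$ times, and fail if there are too few. Keep $\Delta$ samples for each chosen tail. These choices look only at the tails. The columns are the $dn_0$ pairs $(\alpha,\zeta)$ with $\zeta$ chosen in group $\alpha$.

2. **Rows.** Let $\Lambda_\alpha$ be the set of heads of the $K=\Delta n_0$ samples kept in group $\alpha$. Call $v\in[N]^F$ *complete* if $v|_\alpha\in\Lambda_\alpha$ for all $\alpha$. Say that $v$ and $v'$ *clash* if $v|_\alpha=v'|_\alpha$ for some $\alpha$. Apply the greedy procedure of Lemma A2 to the clash graph on the complete vectors. Take $m_0$ of the resulting vectors as rows, and fail if there are too few. This step looks only at the sets $\Lambda_\alpha$.

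3. **Examples.** For each row $v$ and each $\alpha$, choose uniformly a kept sample of group $\alpha$ whose head is $v|_\alpha$. If its tail is $\zeta$ and its label is $y$, output the label $y$ at position $(v,(\alpha,\zeta))$.

There are only $N^d$ vectors $v$, so the map runs in polynomial time. Each row has one example in each group, so the positions are distinct. Distinct rows do not clash, so no sample is used twice.

**Lemma 1.** *The map succeeds with probability at least $0.9-o(1)$.*

**Proof.** Each group has $\Theta(N^{h-\epsilon})$ independent uniform tails. By Lemma A1, with probability $1-o(1)$ there are $\Omega(N^{h-\delta/2})\ge n_0$ tails that occur at least $\Delta$ times. Condition on tails for which Step 1 succeeds. The kept heads are still independent and uniform.

A given tuple lies in $\Lambda_\alpha$ with probability $p=1-(1-N^{-h})^K$. For large $N$,

$$p\ge\frac K{2N^h}\ge\frac{N^{-\delta}}4,\qquad Np^{d-1}\ge4^{-d}\sqrt N. \tag{4}$$

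Two distinct tuples both lie in $\Lambda_\alpha$ with probability at most $p^2$, because $(1-2N^{-h})^K\le(1-N^{-h})^{2K}$. Different groups are independent.

Let $Y$ be the number of complete vectors. Its mean is $\bar Y=N^dp^d$. Let $Z$ be the number of ordered clashing pairs of complete vectors, including the pairs $(v,v)$. A clashing pair agrees in at least $h$ coordinates, and there are two cases.

- If it agrees in exactly $h$ coordinates, these form a single set $H_\alpha$. There are at most $dN^{2d-h}$ such pairs, and both members are complete with probability at most $p^{2d-1}$.
- At most $2^dN^{2d-h-1}$ pairs agree in more coordinates. Both members are complete with probability at most $p^d$.

By (4), for large $N$,

$$\mathbb E Z\le\frac{\bar Y^2}{pN^h}\Big(d+\frac{2^d}{Np^{d-1}}\Big)\le\frac{4d\,\bar Y^2}{K}.$$

For vectors that do not clash, the events of being complete have nonpositive covariance. Hence $\mathrm{Var}\,Y\le\mathbb EZ=o(\bar Y^2)$. By the inequalities of Chebyshev and Markov, with probability at least $0.9-o(1)$ we have both $Y\ge\bar Y/2$ and $Z\le40d\bar Y^2/K$. Lemma A2 then returns at least

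$$\frac{Y^2}Z\ge\frac K{160d}=m_0$$

vectors, no two of which clash. □

Regard the examples as the edges of a bipartite graph on rows and columns. Under the planted distribution, call a row *noisy* if one of its $d$ samples has $e=1$.

**Lemma 2.** *Given success, the edges at noisy rows form a forest with probability at least $11/12$.*

**Proof.** Condition on the tails and on all the sets $\Lambda_\alpha$. This fixes the rows. In each group, the law of the heads is invariant under permutations of the $K$ kept samples. Therefore Step 3 defines a uniformly random injection from the $m_0$ rows into those samples, independently for each group.

A cycle has distinct rows $v^1,\dots,v^q$ with $q\ge2$, and groups $\alpha_1,\dots,\alpha_q$, such that $v^i$ and $v^{i+1}$ share their column in group $\alpha_i$. The indices are cyclic. Consecutive groups differ, since a row has only one column in each group. Thus the pairs $\{v^i,v^{i+1}\}$ that belong to any one group are disjoint.

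Expose the injections pair by pair. Once the first row of a pair has been placed, the second lands in the same column with conditional probability at most

$$\frac{\Delta}{K-m_0}\le\frac2{n_0}.$$

Each row is noisy with probability at most $d\nu$, independently of the other rows and of the graph. The expected number of cycles all of whose rows are noisy is therefore at most

$$\sum_{q\ge2}(m_0d)^q\Big(\frac2{n_0}\Big)^q(d\nu)^q=\sum_{q\ge2}(2\lambda d^3\nu)^q=\sum_{q\ge2}4^{-q}=\frac1{12}.\qquad\square$$

**Lemma 3.** *If the edges at noisy rows form a forest, then the output is realizable in $\mathbb H_r^{m_0\times(m_0/\lambda)}$.*

**Proof.** Assign a bit $f(\cdot)$ to every row and column so that each edge $(v,j)$ of the forest has label $f(v)+f(j)$. To do so, give one root in each tree the value zero and propagate along the edges. Vertices outside the forest get the value zero.

For a row $v$ and a column $j=(\alpha,\zeta)$, define vectors in $\mathbb F_2^{w+3}=\mathbb F_2^r$ by

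$$P_v=\begin{cases}(a(v),\,1,\,0,\,0)&\text{if $v$ is not noisy},\\ (0,\,0,\,1,\,f(v))&\text{if $v$ is noisy},\end{cases}\qquad Q_j=(\alpha,\,x(\zeta),\,f(j),\,1).$$

If $v$ is not noisy, (3) gives $\langle P_v,Q_j\rangle=x(v|_\alpha)+x(\zeta)$. If $v$ is noisy, then $\langle P_v,Q_j\rangle=f(v)+f(j)$. In both cases this is the label of any example at $(v,j)$. □

The reduction does not need to know which rows are noisy. Only the existence of the matrix matters.

**Proof of Proposition 1.** No choice made by the map depends on a label, and no sample is used twice. This gives the first property. By Lemmata 1–3, the event in the second property has probability at least $0.9-1/12-o(1)$, which exceeds $0.8$ for large $N$. □

Say that a run of an online algorithm on $T$ examples is *good* if it makes at most $0.45T$ mistakes.

**Lemma 4.** *If the labels are independent and uniform given the positions, a run is good with probability at most $e^{-T/200}$. If the expected number of mistakes is at most $0.35T$, a run is good with probability at least $2/9$.*

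**Proof.** In the first case the number of mistakes is binomial with parameters $T$ and $1/2$, and Hoeffding's inequality applies. The second statement is Markov's inequality. □

**Proof of Theorem 3.** Suppose that $M(\mathcal A,\mathbb H_r^{m\times n})<2^rm/32$ for infinitely many pairs with $n\le m\le\lambda n$.

Consider the following test for XOR instances. Apply Proposition 1, and reject if the map fails. Otherwise run $\mathcal A$ on the output once for each pair $(m,n)$ with

$$m_0(N)\le m<m_0(N+1),\qquad m_0(N)/\lambda\le n\le m.$$

Accept if some run is good. There are polynomially many runs. By Lemma 4, the test accepts the null distribution with probability $o(1)$.

Each sufficiently large pair in our supposition is tried for some $N$. For that $N$ we have $m=(1+o(1))m_0$. Since $r\ge5$, we also have $d\ge\frac3{32}2^r$, and so

$$\frac{2^rm}{32}\le\Big(\frac13+o(1)\Big)T_0\le0.35\,T_0.$$

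Adding zero vectors $P_i$ and $Q_j$ extends a matrix to size $m\times n$ within $\mathbb H_r$. Hence the test accepts the planted distribution with probability at least $0.8\cdot2/9$ for infinitely many $N$. This contradicts Hypothesis 1. □

## 4. Application of OSDP to Matrices with Many Rows

Theorem 3 allows any constant ratio $m/n$. We now show that the answer changes when $m$ exceeds $n^2$, and changes again at each higher power of $n$.

### 4.1. Reduction from OBMC to the Generalized OSDP Problem

Suppose that every row of $\boldsymbol U$ is one of $\mu_1,\dots,\mu_k\in\{-1,1\}^n$. We allow side information on the columns, in the form of a positive definite $n\times n$ matrix $\boldsymbol R$ scaled so that $\max_j(\boldsymbol R^{-1})_{j,j}=1$. The algorithm is given a bound $\widehat{\mathcal D}\ge\max_a\mu_a^\top\boldsymbol R\mu_a$. Without side information, $\boldsymbol R=\boldsymbol E$ and $\widehat{\mathcal D}=n$.

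Fix $s\ge1$. We use Theorem 1 for matrices indexed by $[n]^s$, with

$$\boldsymbol\Gamma=(\boldsymbol R^{1/2})^{\otimes s},\qquad \tau=\widehat{\mathcal D}^s,\qquad \boldsymbol W^*=\frac1k\sum_{a=1}^k\mu_a^{\otimes s}(\mu_a^{\otimes s})^\top.$$

The entries of $\boldsymbol\Gamma^{-2}$ and $\boldsymbol W^*$ are at most one in absolute value. Moreover,

$$\mathrm{Tr}(\boldsymbol\Gamma\boldsymbol W^*\boldsymbol\Gamma)=\frac1k\sum_a(\mu_a^\top\boldsymbol R\mu_a)^s\le\tau.$$

Thus $\boldsymbol W^*\in\mathcal K$. Note that the dimension of this OSDP problem does not depend on $m$.

Let $D$ be the least integer with $V:=\binom Ds\ge2k$. From $\binom Ds\ge(D/s)^s$ and $\binom Ds=\frac D{D-s}\binom{D-1}s$ we obtain

$$s<D\le3sk^{1/s},\qquad V\le4sk. \tag{5}$$

For $z\in\{-1,1\}^D$ and $A\subseteq[D]$, write $z^A=\prod_{i\in A}z_i$. Let $\mathcal P_q$ be the set of ordered pairs $(A,A')$ of distinct $s$-subsets of $[D]$ with $\max(A\triangle A')=q$. Define

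$$\psi_q(z)=\frac1V\sum_{(A,A')\in\mathcal P_q}z^{A\triangle A'}.$$

This polynomial depends only on $z_1,\dots,z_q$.

**Lemma 5.** *For all $q\le D$ and all $z$, we have $\sum_{i\le q}\psi_i(z)\ge-1$. Also $\sum_{i\le D}\psi_i(1,\dots,1)=V-1$ and $|\mathcal P_q|\le2sV^2/D$.*

**Proof.** Expanding the square gives

$$\sum_{i\le D}\psi_i(z)=\frac1V\Big(\sum_{|A|=s}z^A\Big)^2-1.$$

This is at least $-1$, and equals $V-1$ at the all-ones vector. Averaging over $z_{q+1},\dots,z_D$ removes exactly the terms with $i>q$, which proves the first claim. Finally, one member of each pair in $\mathcal P_q$ contains $q$. Hence $|\mathcal P_q|\le2\binom{D-1}{s-1}V=2sV^2/D$. □

The algorithm divides the mistakes in each row into consecutive *blocks* of $D$ mistakes. Suppose that the current block of the queried row holds the columns and labels $(j_1,b_1),\dots,(j_{q-1},b_{q-1})$, and that the queried column is $j_q$.

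For $B\subseteq[q]$ with $|B|\le s$, let $J(B)\in[n]^s$ list the columns $j_i$ with $i\in B$, followed by $s-|B|$ copies of column $1$. Writing $\boldsymbol e_J$ for a standard basis vector, put

$$\boldsymbol G=\frac1V\sum_{(A,A')\in\mathcal P_q}\Big(\prod_{i\in(A\triangle A')\setminus\{q\}}b_i\Big)\,\boldsymbol e_{J(A\setminus A')}\,\boldsymbol e_{J(A'\setminus A)}^\top. \tag{6}$$

This matrix is symmetric and is known before the label $b_q$ is revealed. By Lemma 5, $\|\mathrm{vec}(\boldsymbol G)\|_1\le g:=2sV/D$.

The two tuples in each term have the same amount of padding, and $\mu_a(1)^2=1$. Consequently, with $z_i^{(a)}=b_i\,\mu_a(j_i)$,

$$b_q\,\boldsymbol W^*\bullet\boldsymbol G=\frac1k\sum_{a=1}^k\psi_q(z^{(a)}). \tag{7}$$

### 4.2. Application to Matrix Completion

**Algorithm 1** Online binary matrix completion with moments of order $2s$.

1. Start the OSDP algorithm (2) with $\eta=1/(4c_0g^2D)$. Give each row an empty block.
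2. On round $t$, form $\boldsymbol G_t$ by (6) from the block of the queried row and the queried column.
3. For the current OSDP matrix $\boldsymbol W$, compute $\boldsymbol W\bullet\boldsymbol G_t$ to within $1/(4D)$ and predict the sign of the result.
4. If the prediction is wrong, feed $-y_t\boldsymbol G_t$ to the OSDP algorithm and append the queried column and $y_t$ to the block. If the block now has $D$ elements, start a new empty block for that row.

The convex program (2) has dimension at most $n^{2s}$, and its objective is strongly convex in the required directions by Proposition 1 of [6]. Step 3 therefore takes polynomial time for fixed $s$.

**Theorem 4.** *On every sequence realized by a matrix as in Section 4.1, the number of mistakes of Algorithm 1 is at most*

$$12\,s\,m\,k^{1/s}+O\big(s^4k^2\,\widehat{\mathcal D}^s\big).$$

*In particular, it makes $O(smk^{1/s}+s^4k^2n^s)$ mistakes on $\mathbb B_k^{m\times n}$ without side information.*

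**Proof.** Let $M$ be the number of mistakes, and let $S$ be the sum of $y_t\boldsymbol W^*\bullet\boldsymbol G_t$ over the rounds with a mistake. On each such round, $y_t\boldsymbol W\bullet\boldsymbol G_t\le1/(4D)$. Theorem 1 gives

$$S\le\frac M{4D}+c_0\eta g^2M+\frac{c_0\tau}\eta=\frac M{2D}+4c_0^2g^2D\tau.$$

Next, bound $S$ from below, block by block, using (7) and Lemma 5. An unfinished block contributes at least $-1$, and there are at most $m$ of these. In a finished block, $z^{(a)}$ is the all-ones vector for the true cluster $a$ of the row. Such a block therefore contributes at least

$$\frac{(V-1)-(k-1)}k=\frac Vk-1\ge1.$$

There are at least $M/D-m$ finished blocks, so $S\ge M/D-2m$. Combining the two bounds gives

$$M\le4mD+8c_0^2g^2D^2\tau=4mD+32c_0^2s^2V^2\tau.$$

The theorem follows from (5). □

For example, when $m\ge k^2n^2$, the choice $s=2$ improves the bound $O(mk)$ of Theorem 2 to $O(m\sqrt k)$.

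### 4.3. A Matching Lower Bound

When $m$ is a higher power of $n$, the noisy rows need not form a forest. Instead, we replace their random labels by labels generated from a second secret. The rows that remain noisy use a third secret, and so on. After a constant number of layers, no noise is left.

**Theorem 5.** *Assume Hypothesis 2. For every integer $s\ge1$ and $\epsilon\in(0,1)$, there are $c_1>0$ and $k_0$ with the following property. Fix $k\ge k_0$ and an efficient algorithm $\mathcal A$. For all sufficiently large $n$ and all $m$ with $n\le m\le n^{s+1-\epsilon}$,*

$$M(\mathcal A,\mathbb B_{k,k}^{m\times n})\ge c_1\,m\,k^{1/s}.$$

**Proof.** Take $\gamma$ from Hypothesis 2 for $s$ and $\epsilon/2$, and put $L=\lceil(s+1)/\gamma\rceil$. Let $d$ be the largest power of two with $2^{L+1}d^s\le k$. Then

$$d>\tfrac12\big(k/2^{L+1}\big)^{1/s},$$

and $d\ge2s+2$ if $k_0$ is large enough. It suffices to prove the lower bound $dm/3$. By Lemma A3, there is a $(2s+1)$-wise uniform linear code $C\subseteq\mathbb F_2^d$ with $|C|\le2d^s$.

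Put $\nu=N^{-\gamma}$ and $m_1=\lfloor N^{s+1-\epsilon/2}\rfloor$. We define distributions $\mathcal H_0,\dots,\mathcal H_L$ on example sequences with rows $[m_1]$ and columns $[d]\times[N]$. Draw independent uniform secrets $x^1,\dots,x^L\in\mathbb F_2^N$. Independently for each row, draw

- a uniform $v\in[N]^d$,
- a uniform $c\in C$, and
- an integer depth $q\ge1$ with $\Pr(q>p)=\nu^p$ for all integers $p\ge0$.

The row is queried at the columns $(\alpha,v_\alpha)$ for $\alpha\in[d]$. In $\mathcal H_p$, its labels are $x^q_{v_\alpha}+c_\alpha$ if $q\le p$. Otherwise they are independent and uniform.

*Consecutive distributions are indistinguishable.* Fix $p\in[L]$ and take an instance of Hypothesis 2 with $m_1$ samples. Use its index vectors as the vectors $v$. Draw $x^1,\dots,x^{p-1}$, and draw $\min\{q,p\}$ for each row. Generate the labels of the rows with $q<p$ directly, and give every other row the label of its sample. A null instance produces $\mathcal H_{p-1}$. A planted instance produces $\mathcal H_p$, because $\Pr(q>p\mid q\ge p)=\nu$. Since $L$ is constant, $\mathcal H_0$ and $\mathcal H_L$ are indistinguishable.

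*The last distribution is realizable with high probability.* The probability that some row has depth greater than $L$ is at most $m_1\nu^L\le N^{-\epsilon/2}$. Otherwise, the labels of $\mathcal H_L$ agree with the matrix whose entry in column $(\alpha,j)$ is $x^q_j+c_\alpha$. A row of this matrix is determined by $(q,c)$, so there are at most $2Ld^s\le k$ distinct rows. A column is determined by $(\alpha,x_j^1,\dots,x_j^L)$, so there are at most $2^Ld\le k$ distinct columns. Further columns can be added by repeating one of them.

*A better learner gives a test.* For every pair with $\lfloor n/d\rfloor=N$ and $n\le m\le n^{s+1-\epsilon}$, run $\mathcal A$ on the $dm$ examples in the first $m$ rows. This is possible because $m\le m_1$ for large $N$. Accept if some run is good. By Lemma 4, the test accepts $\mathcal H_0$ with probability $o(1)$. If $M(\mathcal A,\mathbb B_{k,k}^{m\times n})<dm/3$ for infinitely many admissible pairs, it accepts $\mathcal H_L$ with probability at least $2/9-o(1)$ for infinitely many $N$. This is a contradiction. □

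When $m\ge n^{s+\epsilon}$ and $k$ is fixed, the second term in Theorem 4 is negligible. We obtain the following.

**Corollary 2.** *Assume Hypothesis 2. Fix $s\ge1$, $\epsilon\in(0,1/2)$ and $k\ge k_0(s,\epsilon)$. For large $n$ and $n^{s+\epsilon}\le m\le n^{s+1-\epsilon}$, the best efficient mistake bound on each of $\mathbb B_{k,k}^{m\times n}$ and $\mathbb B_k^{m\times n}$ is $\Theta(mk^{1/s})$. The implied constants depend only on $s$ and $\epsilon$.*

## 5. Connection to a Batch Setting

A batch algorithm receives $T$ independent examples from a distribution $\mathcal V$ and returns a sign matrix $\widehat{\boldsymbol U}$. Its error is $\Pr_{((i,j),y)\sim\mathcal V}(\widehat{\boldsymbol U}_{i,j}\ne y)$. We call $\mathcal V$ realizable if its support is realizable.

Run an online algorithm with mistake bound $M$ on the sample, and return the matrix of predictions that it would make on a uniformly random round. The expected error is at most $M/T$. Thus Theorem 2 gives error $O((m+n)\min\{k,l\}/T)$, and Theorem 4 improves this when there are many rows. For bounded aspect ratio, the first rate is optimal.

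**Theorem 6.** *Assume Hypothesis 1. Fix integers $k,l\ge32$, $\lambda\ge1$ and $b\ge2$, and an efficient batch algorithm. Let $m$ be sufficiently large, let $n\le m\le\lambda n$, and let $m\min\{k,l\}\le T\le m^b$. Then, for some distribution realizable in $\mathbb B_{k,l}^{m\times n}$, the expected error is at least*

$$\frac{m\min\{k,l\}}{1200\,T}.$$

**Proof.** Suppose that this fails for infinitely many triples $(m,n,T)$. Apply Proposition 1 with $r=\lfloor\log_2\min\{k,l\}\rfloor$ to obtain a list of $T_0$ examples, and reject if the map fails. Consider each pair $(m,n)$ tried in the proof of Theorem 3, together with each admissible $T$. For large $N$,

$$m\min\{k,l\}/24\le T_0\le T.$$

Put $\pi=T_0/(10T)$. Let $\mathcal V$ return a uniform member of the list with probability $\pi$, and the first member otherwise. Run the batch algorithm on $T$ draws, and let $\theta$ be the fraction of the list that its output misclassifies. Accept if $\theta\le0.4$ in one of these polynomially many runs.

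Under the null distribution, a run leaves at least $7T_0/8$ members of the list unseen, except with probability $e^{-\Omega(T_0)}$. Their labels are uniform and independent of its output. Hence $\theta>0.4$ except with probability $e^{-\Omega(T_0)}$, and the test accepts with probability $o(1)$.

Under the planted distribution, the list is realizable with probability at least $0.8$. For a triple in our supposition, the expected error is then less than $\pi/5$. The error is at least $\pi\theta$, so $\theta\le0.4$ with probability at least $1/2$. The test therefore accepts with probability at least $0.4$ for infinitely many $N$, which contradicts Hypothesis 1. □

## 6. Conclusions

For fixed numbers of clusters and bounded aspect ratio, the noisy XOR hypothesis implies that the log-determinant mistake bound is the best possible in polynomial time, up to a constant factor. This remains true although the labels contain no noise. When there are many more rows than columns, the same regularizer does better if it is applied to higher moments. Under Hypothesis 2, it then attains the optimal order $mk^{1/s}$ for $n^{s+\epsilon}\le m\le n^{s+1-\epsilon}$.

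All our lower bounds are conditional. We have not determined the answer when $k$ grows with the matrix, or in the transition ranges $m=n^{s+o(1)}$ with $s\ge2$. It also remains open whether Theorem 5 follows from Hypothesis 1 alone.

## Appendix A

**Lemma A1.** *Fix integers $h\ge2$ and $\Delta\ge1$, and $\epsilon>0$ with $\epsilon\Delta<1$. Throw $\Theta(N^{h-\epsilon})$ balls independently and uniformly into $N^h$ bins. With probability $1-o(1)$, there are $\Omega(N^{h-\epsilon\Delta})$ bins that hold at least $\Delta$ balls.*

**Proof.** A bin holds exactly $\Delta$ balls with probability $\Theta(N^{-\epsilon\Delta})$. Hence the number $X$ of bins with at least $\Delta$ balls has mean $\Omega(N^{h-\epsilon\Delta})$. Moving one ball changes $X$ by at most one. The Efron–Stein inequality gives $\mathrm{Var}\,X=O(N^h)=o((\mathbb EX)^2)$, and Chebyshev's inequality completes the proof. □

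**Lemma A2** (Turán's bound). *In a graph with $Y\ge1$ vertices, put $Z=\sum_v(1+\deg v)$. Repeatedly selecting a vertex of minimum degree, and deleting it together with its neighbours, produces an independent set of size at least $Y^2/Z$.*

**Proof.** Each step lowers $\sum_v1/(1+\deg v)$ by at most one. By the Cauchy–Schwarz inequality, this sum is initially at least $Y^2/Z$. □

**Lemma A3** (Dual BCH codes; see [17]). *If $d\ge2s+2$ is a power of two, there is a $(2s+1)$-wise uniform linear code $C\subseteq\mathbb F_2^d$ with $|C|\le2d^s$.*

**Proof.** For each $\alpha$ in the field with $d$ elements, write $(1,\alpha,\alpha^3,\dots,\alpha^{2s-1})$ as a binary column of length $1+s\log_2d$. Let $C$ be the row space of the resulting matrix. It suffices to show that no nonempty set of at most $2s+1$ columns sums to zero.

By the first coordinate, such a set has even size. It therefore involves between $1$ and $2s$ nonzero field elements. Their odd power sums up to order $2s-1$ vanish. By squaring, all their power sums of orders $1,\dots,2s$ vanish. This contradicts the invertibility of a Vandermonde matrix. □

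## References

1. Goldman, S.A.; Rivest, R.L.; Schapire, R.E. Learning binary relations and total orders. *SIAM J. Comput.* **1993**, *22*, 1006–1034.
2. Littlestone, N. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Mach. Learn.* **1988**, *2*, 285–318.
3. Goldman, S.A.; Warmuth, M.K. Learning binary relations using weighted majority voting. *Mach. Learn.* **1995**, *20*, 245–271.
4. Herbster, M.; Pasteris, S.; Pontil, M. Mistake bounds for binary matrix completion. In Proceedings of NIPS, 2016.
5. Herbster, M.; Pasteris, S.; Tse, L. Online matrix completion with side information. In Proceedings of NeurIPS, 2020.
6. Liu, Y.; Moridomi, K.; Hatano, K.; Takimoto, E. An online semi-definite programming with a generalized log-determinant regularizer and its applications. *Mathematics* **2022**, *10*, 1055.
7. Hazan, E.; Kale, S.; Shalev-Shwartz, S. Near-optimal algorithms for online matrix prediction. In Proceedings of COLT, 2012.
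8. Christiano, P. Online local learning via semidefinite programming. In Proceedings of STOC, 2014.
9. Moridomi, K.; Hatano, K.; Takimoto, E. Online linear optimization with the log-determinant regularizer. *IEICE Trans. Inf. Syst.* **2018**, *101*, 1511–1520.
10. Peeters, R. Orthogonal representations over finite fields and the chromatic number of graphs. *Combinatorica* **1996**, *16*, 417–431.
11. Awasthi, P.; Charikar, M.; Lai, K.A.; Risteski, A. Label optimal regret bounds for online local learning. In Proceedings of COLT, 2015.
12. Luo, Y.; Gao, C. Computational lower bounds for graphon estimation via low-degree polynomials. *Ann. Stat.* **2024**, *52*.
13. Daniely, A.; Linial, N.; Shalev-Shwartz, S. More data speeds up training time in learning halfspaces over sparse vectors. In Proceedings of NIPS, 2013.
14. Samorodnitsky, A.; Trevisan, L. Gowers uniformity, influence of variables, and PCPs. In Proceedings of STOC, 2006.
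15. Jain, A.; Lin, H.; Sahai, A. Indistinguishability obfuscation from well-founded assumptions. In Proceedings of STOC, 2021.
16. Allen, S.R.; O'Donnell, R.; Witmer, D. How to refute a random CSP. In Proceedings of FOCS, 2015.
17. Alon, N.; Babai, L.; Itai, A. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* **1986**, *7*, 567–583.
18. Hopkins, S.B.; Li, J. Mixture models, robustness, and sum of squares proofs. In Proceedings of STOC, 2018.
19. Kothari, P.K.; Steinhardt, J.; Steurer, D. Robust moment estimation and improved clustering via sum of squares. In Proceedings of STOC, 2018.
20. Feige, U. Relations between average case complexity and approximation complexity. In Proceedings of STOC, 2002.
21. Alekhnovich, M. More on average case vs approximation complexity. In Proceedings of FOCS, 2003.
22. Feldman, V.; Perkins, W.; Vempala, S. On the complexity of random satisfiability problems with planted solutions. In Proceedings of STOC, 2015.
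23. Kothari, P.K.; Mori, R.; O'Donnell, R.; Witmer, D. Sum of squares lower bounds for refuting any CSP. In Proceedings of STOC, 2017.
24. Ragavan, S.; Vafa, N.; Vaikuntanathan, V. Indistinguishability obfuscation from bilinear maps and LPN variants. In Proceedings of TCC, 2024.
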